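# Approximating Log-Supermodular Partition Functions within $4^n$ for Any Number of Labels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Random Fields, Partition Function, Submodular Functions, Log-Supermodular Distributions, Convex Relaxation, Entropy, Aberrant Linking Behavior.

**Abstract:** Markov Random Field (MRF) methods for detecting aberrant agents minimize a submodular energy over the agents' scores. Turning this energy into a probability requires its partition function, a sum over all $K^n$ ways to give each of $n$ agents one of $K$ ordered labels. The minimum energy determines this sum only up to a factor $K^n$, and standard variational approximations can also be wrong by a factor $K^{\Omega(n)}$. We give a randomized algorithm that approximates the partition function within a factor $4^n$, for every submodular energy and every $K$. It needs only a value oracle, and its running time is polynomial in $n$, $K$ and the bit length of the energy values. It also samples from a distribution whose relative entropy with respect to the Gibbs distribution is at most $3n$. The algorithm rests on a new convex formulation, which is rounded by stopping each agent at an independent random time. As a consequence, the ideals of a partial order of width $w$ can be counted within a factor $4^w$ in randomized polynomial time, even with log-supermodular weights.

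## 1 INTRODUCTION

Hochbaum, Spaen and Velednitsky (2019) detect spam sites, fake profiles and other aberrant agents by minimizing an energy on a directed network. The energy penalizes scores that disagree with prior information, and links that lead from a more normal agent to a more aberrant one. A minimum cut computation finds the best scores exactly (Hochbaum, 2001).

The minimizer alone does not say how much the network has revealed. It may be the only plausible explanation of the links, or one of a vast number of equally good ones. The quantity that separates these cases is the *partition function*
$$Z=\sum_{s\in[K]^n}e^{-f(s)},$$
where $f$ is the energy and each of the $n$ agents has a score in $[K]=\{1,\dots,K\}$. It is needed to assign a probability to a solution, and to compare two models by their likelihood.

These energies are easy to minimize because they are *submodular*. This remains true for arbitrary, non-convex penalties for deviating from the priors (Ishikawa, 2003; Ahuja et al., 2004). The corresponding distributions are called attractive, log-supermodular, or $\mathrm{MTP}_2$ (Karlin and Rinott, 1980). We ask whether submodularity also helps with summation. The minimum of $f$ locates $\ln Z$ in an interval of length $n\ln K$. Thus the error per agent grows without bound as the scores become finer, and nothing is left in the continuous limit.

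Approximation schemes are known in special cases. They include ferromagnetic Ising models with consistent fields (Jerrum and Sinclair, 1993) and continuous log-concave densities (Applegate and Kannan, 1991). When the priors pull in both directions, even the case $K=2$ is as hard as #BIS, the problem of counting independent sets in bipartite graphs (Dyer et al., 2004; Goldberg and Jerrum, 2007). Liu and Yin (2026) recently approximated #BIS in time $\exp(\widetilde O(n^{1/3}))$. We know of no polynomial-time approximation scheme for it.

Variational methods apply more widely. They include mean field, the Bethe approximation (Ruozzi, 2012; Weller and Jebara, 2014), tree-reweighted bounds (Wainwright et al., 2005), and bounds based on the Lovász extension (Djolonga and Krause, 2014). Each can err by $\Omega(n\log K)$ in $\ln Z$, as section 6 shows. Risteski (2016) obtained provable bounds for dense Ising models by rounding convex relaxations in a way that retains entropy, and our analysis follows that general plan.

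For several other counting problems, convex programming gives a *simply exponential* approximation, meaning a factor $C^n$. Well-known examples are the permanent (Linial et al., 2000) and the number of linear extensions of a partial order (Kahn and Kim, 1995). To our knowledge, no polynomial-time guarantee of this kind, with $C$ independent of $K$, was known for attractive models, even with pairwise energies. We prove one for all submodular energies.

This paper makes three contributions:

1. We introduce a convex formulation whose value is within $n\ln 4$ of $\ln Z$, for every submodular $f$ on $[K]^n$. There is no assumption on the network, or on the strength or order of the interactions.
2. We solve the formulation in randomized time polynomial in $n$, $K$ and the bit length of $f$. This approximates $Z$ within a factor $4^n$ and gives a sampler with relative entropy at most $3n$.
3. We extend the guarantee to continuous scores with Lipschitz energies. For submodular energies on the ideals of a partial order, we replace the exponent $n$ by the width of the order.

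The proofs use several familiar ideas. Applying the entropy chain rule in a random order is as in Radhakrishnan (1997). Replacing two samples by their meet and join goes back at least to Ahlswede and Daykin (1978). Our change of variables is piecewise triangular, in the spirit of Knothe (1957). The new ingredients are the formulation and its rounding.

Section 2 fixes notation and recalls the existing approximations. Section 3 defines the formulation, section 4 compares it with entropy, and section 5 explains how to solve it. Section 6 states the main theorem and its consequences, and section 7 concludes. The longer proofs are in the appendix.

## 2 PRELIMINARIES

**Notation.** The agents are $1,\dots,n$, and $K\ge2$. For $s,t\in[K]^n$, the vectors $s\wedge t$ and $s\vee t$ are the coordinatewise minimum and maximum. Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. An estimate is *within a factor* $c$ of $Z$ if it lies between $Z/c$ and $cZ$.

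**Energies.** An energy $f:[K]^n\to\mathbb Q$ is *submodular* if
$$f(s\wedge t)+f(s\vee t)\le f(s)+f(t)\qquad\forall s,t.$$
We access $f$ through an oracle for its values. We are given a bound $L$ on their bit length, so $|f|\le M:=2^L$.

The Gibbs distribution is $\mu(s)=e^{-f(s)}/Z$. Every distribution $\nu$ on $[K]^n$ satisfies
$$H(\nu)-\mathbb E_\nu f=\ln Z-\mathrm{KL}(\nu\,\|\,\mu).\tag{Gibbs}$$

**Marginals.** We describe marginals by their cumulative distribution functions. Let $\mathcal X$ be the set of arrays $x=(x_{jk})$ with
$$0=x_{j0}\le x_{j1}\le\dots\le x_{jK}=1\qquad\forall j\in[n].$$
A random vector $s$ *has marginals* $x$ if $\Pr[s_j\le k]=x_{jk}$ for all $j,k$. We write $p_{jk}=x_{jk}-x_{j,k-1}$.

**Convex Extension.** For $x\in\mathcal X$ and $\theta\in(0,1]$, let $Q(x,\theta)\in[K]^n$ give agent $j$ the label $k$ for which $x_{j,k-1}<\theta\le x_{jk}$. Define
$$\hat f(x)=\int_0^1 f(Q(x,\theta))\,d\theta .$$
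We use the following facts for submodular $f$. See Lovász (1983) for $K=2$ and Bach (2019) for general $K$.

- The function $\hat f$ is continuous and convex on $\mathcal X$.
- If $s$ has marginals $x$, then $\hat f(x)\le\mathbb E f(s)$.
- The value and a subgradient of $\hat f$ can be computed by sorting the entries of $x$ and making $O(nK)$ oracle calls.

**Existing Approximations.** The *minimum energy* estimate of $\ln Z$ is $-\min f$. *Mean field* maximizes the left side of (Gibbs) over product distributions. The *marginal bound* maximizes $\sum_jH(p_j)-\hat f(x)$ over $\mathcal X$. For $K=2$, it is the upper bound of Djolonga and Krause (2014).

For pairwise energies, two further methods optimize over locally consistent marginals of agents and pairs. They replace the entropy in (Gibbs) by
$$\sum_jH(s_j)-\sum_{\{i,j\}}\rho_{ij}\,I(s_i;s_j),$$
where $I$ is mutual information. The *Bethe* approximation sets $\rho_{ij}=1$ on the interacting pairs. A *tree-reweighted* bound takes $\rho$ to be a convex combination of indicator vectors of spanning forests.

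## 3 THE WITNESS FORMULATION

The formulation has a marginal array $x$ and an energy budget $b$ as its variables. They range over the convex set
$$\mathcal D=\{(x,b):x\in\mathcal X,\ \hat f(x)\le b\le M+2\}.$$
The upper limit on $b$ only serves to make the set bounded.

We measure entropy by how far the agents can move, within the budget, when a set $A\subseteq[n]$ of them is held fixed. A *witness* for $A$ at $(x,b)$ is an array $z\ge0$ such that
$$x+z\in\mathcal X,\qquad x-z\in\mathcal X,\qquad z_{jk}=0\ \ \forall j\in A,\ \forall k,$$
$$\tfrac12\hat f(x+z)+\tfrac12\hat f(x-z)\le b.$$
The zero array is always a witness. Since $x\pm z\in\mathcal X$, every witness satisfies
$$z_{j0}=z_{jK}=0,\qquad z_{jk}\le\tfrac12,\qquad |z_{jk}-z_{j,k-1}|\le p_{jk}.\tag{Slope}$$

The *gain* of agent $j$ is
$$h_j(x,z)=\sum_{k=1}^K p_{jk}\ln\left(1+\frac{z_{j,k-1}+z_{jk}}{p_{jk}}\right),$$
where a term with $p_{jk}=0$ is zero. Informally, the gain is the average logarithm of the number of labels over which the witness moves agent $j$.

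Each term is the perspective of a concave function, evaluated at linear functions of $(x,z)$. Hence $h_j$ is jointly concave. It is also continuous. By Jensen's inequality and (Slope), $0\le h_j\le\ln K$.

For $A\ne[n]$, let
$$\phi_A(x,b)=\max\left\{\frac1{n-|A|}\sum_{j\notin A}h_j(x,z)\ :\ z\text{ is a witness for }A\text{ at }(x,b)\right\}.$$
The witness constraints are jointly convex in $(x,b,z)$, so $\phi_A$ is concave on $\mathcal D$.

Let $\mathbf A$ be a random set of agents, obtained by choosing a size uniformly from $\{0,\dots,n-1\}$ and then a uniformly random set of that size. Put
$$\Phi(x,b)=n\,\mathbb E\,\phi_{\mathbf A}(x,b).$$
The formulation is
$$U=\max_{(x,b)\in\mathcal D}\ \Phi(x,b)-b.\tag{Witness}$$

Each set $A$ may spend the whole budget, but one witness must serve all the agents outside $A$. Witnesses for different sets need not agree with each other in any way.

## 4 ENTROPY BOUNDS

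We now show that $\Phi(x,b)$ is, up to a constant per agent, the largest entropy compatible with $x$ and $b$.

### 4.1 From Distributions to Witnesses

Any distribution supplies witnesses. Draw two samples that agree on $A$ and are otherwise conditionally independent. Their meet and join have marginals of the form $x+z$ and $x-z$, and submodularity keeps their average energy within the budget.

**Claim 1.** *Let $(x,b)\in\mathcal D$. Every random vector $s\in[K]^n$ with marginals $x$ and $\mathbb Ef(s)\le b$ satisfies*
$$H(s)\le\Phi(x,b)+(2-\ln2)\,n.$$

### 4.2 From Witnesses to Distributions

For the converse, we must combine unrelated witnesses into a single distribution. Fix $(x,b)\in\mathcal D$ and a witness $z^A$ for every $A\subseteq[n]$. The rounding has three steps:

1. Draw stopping times $u_1,\dots,u_n$ and a threshold $\theta$ uniformly from $(0,1)$, and a sign $\sigma$ uniformly from $\{-1,1\}$, all independently.
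2. Let $A_t(u)=\{i:u_i\le t\}$ be the set of agents that have stopped by time $t$. Set
$$y=x+\sigma\int_0^1z^{A_t(u)}\,dt.$$
3. Return $s=Q(y,\theta)$.

The array $y$ is an average of the arrays $x+\sigma z^A$. It therefore lies in $\mathcal X$, and convexity controls its energy. To bound the entropy, we show that the stopping times can be recovered from the distances that the agents have moved. Write $B_j(u)=\{i:u_i<u_j\}$.

**Claim 2.** *Let $r_j(A)>0$ be given for every $A\subseteq[n]$ and $j\notin A$. Define $T:(0,1)^n\to\mathbb R^n$ by*
$$T_j(u)=\int_0^{u_j}r_j(A_t(u))\,dt.$$
*Then $T$ is injective, and every measurable $S\subseteq(0,1)^n$ satisfies*
$$\operatorname{vol}T(S)=\int_S\prod_{j=1}^n r_j(B_j(u))\,du.$$

The stopping times that produce any one score vector are mapped into a small box by a map of this kind. This yields the following bound.

**Claim 3.** *The vector $s$ returned by the rounding has marginals $x$, satisfies $\mathbb Ef(s)\le b$, and has entropy*
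$$H(s)\ge n\,\mathbb E\left[\frac1{n-|\mathbf A|}\sum_{j\notin\mathbf A}h_j(x,z^{\mathbf A})\right]-n\ln4.$$

**Corollary 1.** *For every $(x,b)\in\mathcal D$, the maximum entropy of a distribution with marginals $x$ and expected energy at most $b$ lies between $\Phi(x,b)-n\ln4$ and $\Phi(x,b)+(2-\ln2)n$. Consequently,*
$$U-n\ln4\ \le\ \ln Z\ \le\ U+(2-\ln2)\,n.$$

*Proof.* The first statement combines claim 1 with claim 3 for optimal witnesses. For the lower bound on $\ln Z$, apply (Gibbs) to the rounding of an optimal solution. For the upper bound, apply claim 1 to $\mu$ with $b=\mathbb E_\mu f$, and use $\ln Z=H(\mu)-b$. □

## 5 ALGORITHM

The objective of (Witness) averages over exponentially many sets. However, each term is concave and lies in $[0,n\ln K]$, and $\mathcal D$ has dimension at most $nK$. A polynomial number of sampled sets is therefore enough.

**Sampling.** Draw independent copies $A^1,\dots,A^m$ of $\mathbf A$. Replace $\Phi$ by
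$$\widetilde\Phi=\frac nm\sum_{i=1}^m\phi_{A^i}.$$

**Optimization.** Maximize $\widetilde\Phi(x,b)-b$. This is one convex program in $x$, $b$ and the $m$ witnesses, and we solve it by the ellipsoid method.

**Rounding.** To generate a score vector, draw fresh stopping times. Compute witnesses only for the sets $A_t(u)$ that occur.

**Claim 4.** *Let $\varepsilon,\delta\in(0,1)$. A randomized algorithm, running in time polynomial in $n,K,L,1/\varepsilon$ and $\log(1/\delta)$, returns a number $\widetilde U$ and a point $(x,b)\in\mathcal D$ such that, with probability at least $1-\delta$,*
$$|\widetilde U-U|\le\varepsilon/2\qquad\text{and}\qquad\Phi(x,b)-b\ge U-9\varepsilon/10.$$
*At this point, for any $A\neq[n]$, a deterministic algorithm with the same kind of time bound finds a witness whose value is within $\varepsilon/(10n)$ of $\phi_A(x,b)$.*

## 6 RESULTS

**Theorem 1.** *Let $f:[K]^n\to\mathbb Q$ be submodular and given by a value oracle with bit length at most $L$. Let $\varepsilon,\delta\in(0,1)$. A randomized algorithm, running in time polynomial in $n,K,L,1/\varepsilon$ and $\log(1/\delta)$, returns a number $\ell$ and a sampler for a distribution $\nu$. With probability at least $1-\delta$,*
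$$|\ell-\ln Z|\le\left(1+\tfrac12\ln2\right)n+\varepsilon
\qquad\text{and}\qquad
\mathrm{KL}(\nu\,\|\,\mu)\le(2+\ln2)\,n+\varepsilon.$$
*Each sample takes expected polynomial time. In particular, for $\varepsilon=0.03$, the estimate $e^\ell$ is within a factor $4^n$ of $Z$, and $\mathrm{KL}(\nu\,\|\,\mu)\le3n$.*

*Proof.* Suppose that the algorithm of claim 4 succeeds. Corollary 1 places $\ln Z$ in an interval of length $(2+\ln2)n$ with midpoint $U+(1-\frac32\ln2)n$. Let $\ell$ be $\widetilde U+(1-\frac32\ln2)n$, rounded to accuracy $\varepsilon/2$. This proves the first inequality.

Let $\nu$ be the law of the rounding, with the point and witnesses of claim 4. The witnesses are computed deterministically, so $z^A$ depends only on the set $A$. Claim 3 then gives
$$H(\nu)-\mathbb E_\nu f\ge U-\varepsilon-n\ln4.$$
The second inequality follows from (Gibbs) and the upper bound in corollary 1.

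The sampler generates the bits of $u$ and $\theta$ as needed. It requires only the order of the $u_j$, at most $n$ witnesses, and comparisons of $\theta$ with the $nK$ entries of $y$. Given the order, those entries are affine in $u$ with bounded coefficients. Thus $O(\log(nK))$ bits of each random number suffice in expectation.

Finally, $\ln4-(1+\frac12\ln2)>0.039$ and $2+\ln2<2.7$. □

The theorem applies to the general MRF model used by Hochbaum et al. (2019). For a directed graph with arc set $E$ and priors $c_i$, its energy is
$$f(s)=\lambda\sum_iG_i(s_i,c_i)+\sum_{(i,j)\in E}F_{ij}(s_i-s_j).\tag{MRF}$$
This is submodular whenever the separation functions $F_{ij}$ are convex. The deviation functions $G_i$ can be arbitrary. For example, they can be truncated quadratics, which model priors that are occasionally wrong. The theorem also covers continuous scores.

**Corollary 2.** *Let $f:[0,1]^n\to\mathbb R$ be submodular and $\Lambda$-Lipschitz in the maximum norm, with an oracle returning rational values at rational points. Then $\int_{[0,1]^n}e^{-f}$ can be approximated within a factor $4^n$ in randomized time polynomial in $n$, $\Lambda$ and the bit length of the values queried.*

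*Proof.* Restrict $f$ to the centers of a grid with $K=\max\{2,\lceil100\Lambda\rceil\}$ cells per side. The restriction is submodular. Its partition function, divided by $K^n$, is within a factor $e^{0.005}$ of the integral. Apply theorem 1 with $\varepsilon=0.03$. □

For convex $f$, log-concave integration is more accurate. Corollary 2 needs no convexity.

Next, suppose that the labels are binary and that some links are *reliable*, in the sense that they never lead from a normal agent to an aberrant one. After contracting the strongly connected components of these links, the possible aberrant sets are the ideals (downward closed sets) of a partial order. The priors and the remaining links define a submodular energy on the ideals. The *width* of the order is the largest number of mutually incomparable elements, which can be much smaller than the number of agents.

**Corollary 3.** *Let $P$ be an explicitly given nonempty partial order of width $w$. Let $g$ be a rational submodular function on its ideals, given by a value oracle. Then $\sum_{I}e^{-g(I)}$, summed over all ideals, can be approximated within a factor $4^w$ in randomized time polynomial in $|P|$ and the bit length of $g$. In particular, this holds for the number of ideals.*

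Table 1 compares theorem 1 with the approximations of section 2. Its instances use only constraints $\psi(s_i)=\psi(s_j)$ with $\psi$ nondecreasing. Each such constraint is the limit of the submodular penalty $\beta|\psi(s_i)-\psi(s_j)|$ as $\beta\to\infty$. The entries are verified in the appendix.

Table 1: Additive error in $\ln Z$. The first five rows give the error on one family of instances. The last row is an upper bound on all instances.

| Method | Instance | Error |
|---|---|---|
| Minimum energy | No constraints | $n\ln K$ |
| Mean field | Disjoint pairs with equal scores | $\frac n2\ln K$ |
| Marginal bound | Disjoint pairs with equal scores | $\frac n2\ln K$ |
| Bethe | Disjoint triangles with equal scores | $\frac n3\ln K$ |
| Tree-reweighted, any $\rho$ | A pairing that depends on the scores | at least $(\frac n2-1)\ln\frac K{n-1}-\ln(n-1)$ |
| **Theorem 1** | **Every submodular energy** | **at most $1.35\,n+\varepsilon$** |

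The theorem has three limitations. First, it improves on the minimum energy estimate only when $K$ exceeds a constant. For two labels, its useful form is corollary 3.

Second, the running time is polynomial in $K$ rather than in $\log K$. This is unavoidable with a value oracle. For $n=1$ every function is submodular, and one hidden label may carry almost all the weight.

Third, the error is linear in $n$. An error of $n^{1-\gamma}$ in polynomial time, for any fixed $\gamma>0$, would give a fully polynomial randomized approximation scheme. To see this, apply such an algorithm to $r=\lceil(n/\varepsilon)^{1/\gamma}\rceil$ independent copies of an instance and divide its answer by $r$. The error becomes $(rn)^{1-\gamma}/r\le\varepsilon$. This would settle approximate counting of ideals, which is equivalent to #BIS (Dyer et al., 2004).

## 7 CONCLUSIONS

Submodularity was known to make the best scores in an attractive MRF computable. We have shown that it also makes the total weight of all score vectors computable, up to a factor of four per agent. The algorithm is randomized, uses only values of the energy, and has an error that does not depend on the number of labels.

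The underlying fact is corollary 1. Up to a constant per agent, the entropy available at given marginals and energy is determined by how far the agents can move when a random subset of them is held fixed.

Our results are theoretical, and we have not tried to make the algorithm fast in practice. We leave open whether it can be derandomized. We also leave open whether the factor $4$ can be replaced by $1+\varepsilon$, with running time polynomial in both $n$ and $K$ for each fixed $\varepsilon$.

## APPENDIX

**Proof of Claim 1.** Fix $A\ne[n]$. Given $s_A$, let $s'$ be an independent sample from the conditional law of $s$. Then $s'$ has the same law as $s$. Define
$$F_{jk}=\Pr[s_j\le k\mid s_A],\qquad z_{jk}=\mathbb E\,[F_{jk}(1-F_{jk})].$$

We first check that $z$ is a witness. It is nonnegative. It vanishes for $j\in A$, because then $F_{jk}\in\{0,1\}$. Moreover,
$$\Pr[(s\wedge s')_j\le k]=\mathbb E\,[1-(1-F_{jk})^2]=x_{jk}+z_{jk},$$
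$$\Pr[(s\vee s')_j\le k]=\mathbb E\,[F_{jk}^2]=x_{jk}-z_{jk}.$$
Hence $x\pm z\in\mathcal X$, and
$$\hat f(x+z)+\hat f(x-z)\le\mathbb E\,[f(s\wedge s')+f(s\vee s')]\le\mathbb E\,[f(s)+f(s')]\le2b.$$

Next, fix $j\notin A$ and a value of $s_A$. Write $F_k=F_{jk}$, $q_k=F_k-F_{k-1}$ and $v(t)=t(1-t)$. Since $v$ is 1-Lipschitz on $[0,1]$, every $t\in[F_{k-1},F_k]$ satisfies
$$2v(t)\le v(F_{k-1})+v(F_k)+q_k.$$
Take logarithms, integrate over this interval, and sum over the $k$ with $q_k>0$. This gives
$$\sum_kq_k\ln\big(q_k+v(F_{k-1})+v(F_k)\big)\ge\int_0^1\ln(2t(1-t))\,dt=\ln2-2.$$
Equivalently,
$$-\sum_kq_k\ln q_k\le\sum_kq_k\ln\left(1+\frac{v(F_{k-1})+v(F_k)}{q_k}\right)+2-\ln2.$$

Now average over $s_A$. We have $\mathbb Eq_k=p_{jk}$ and $\mathbb Ev(F_k)=z_{jk}$. The function $(q,a)\mapsto q\ln(1+a/q)$ is jointly concave, so
$$H(s_j\mid s_A)\le h_j(x,z)+2-\ln2.$$
Since the same witness serves every $j\notin A$,
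$$\frac1{n-|A|}\sum_{j\notin A}H(s_j\mid s_A)\le\phi_A(x,b)+2-\ln2.$$

Finally, apply the chain rule along a uniformly random ordering of the agents. The first $a$ agents form a uniformly random set of size $a$, and the next agent is uniform outside that set. Therefore
$$H(s)=n\,\mathbb E\left[\frac1{n-|\mathbf A|}\sum_{j\notin\mathbf A}H(s_j\mid s_{\mathbf A})\right]\le\Phi(x,b)+(2-\ln2)\,n.\qquad\square$$

**Proof of Claim 2.** Let $u\ne u'$. Among the agents with $u_j\ne u'_j$, choose one that minimizes $\min\{u_j,u'_j\}$. By symmetry, assume $u_j<u'_j$. Then $A_t(u)=A_t(u')$ for all $t<u_j$, so
$$T_j(u')-T_j(u)=\int_{u_j}^{u'_j}r_j(A_t(u'))\,dt>0.$$
Thus $T$ is injective.

For a permutation $\pi$, consider the simplex $u_{\pi(1)}\le\dots\le u_{\pi(n)}$. With the convention $u_{\pi(0)}=0$, on this simplex
$$T_{\pi(a)}(u)=\sum_{l=1}^a\big(u_{\pi(l)}-u_{\pi(l-1)}\big)\,r_{\pi(a)}\big(\{\pi(1),\dots,\pi(l-1)\}\big).$$
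This map is linear, and it is triangular in the order $\pi$. Its diagonal entries are $r_{\pi(a)}(\{\pi(1),\dots,\pi(a-1)\})$. Its determinant therefore equals $\prod_jr_j(B_j(u))$ at every interior point of the simplex.

The boundaries of the simplices, and their images, have measure zero. By injectivity, the images of the interiors are disjoint. Summing the linear change of variables formula over $\pi$ proves the claim. □

**Proof of Claim 3.** Given $u$ and $\sigma$, the vector $s$ has marginals $y$ and expected energy $\hat f(y)$. Averaging over $\sigma$ gives
$$\Pr[s_j=k\mid u]=p_{jk}\qquad\text{for every }u.\tag{1}$$
In particular, $s$ has marginals $x$. By convexity of $\hat f$,
$$\mathbb E\,[f(s)\mid u]\le\int_0^1\left(\tfrac12\hat f(x+z^{A_t(u)})+\tfrac12\hat f(x-z^{A_t(u)})\right)dt\le b.$$

It remains to bound the entropy. By (Slope), a label with $p_{jk}=0$ is never returned for agent $j$. We can therefore define
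$$W=\prod_{j=1}^n\left(1+\frac{z^{B_j(u)}_{j,s_j-1}+z^{B_j(u)}_{j,s_j}}{p_{j,s_j}}\right).$$
By (1), $\mathbb E\,[\ln W\mid u]=\sum_jh_j(x,z^{B_j(u)})$. The stopping times order the agents uniformly at random, so
$$\mathbb E\ln W=n\,\mathbb E\left[\frac1{n-|\mathbf A|}\sum_{j\notin\mathbf A}h_j(x,z^{\mathbf A})\right].\tag{2}$$

Now fix $\theta$ and $\sigma$, so that $s$ and $W$ are functions of $u$. Let $k=(k_1,\dots,k_n)$ be a possible output, and let $S_k=\{u:s=k\}$. Abbreviate $p_j=p_{j,k_j}>0$. Let $T$ be the map of claim 2 with rates
$$r_j(A)=p_j+z^A_{j,k_j-1}+z^A_{j,k_j}.$$

Row $j$ of $z^{A_t(u)}$ vanishes for $t\ge u_j$. Hence, for every $u$,
$$y_{j,k_j-1}+y_{j,k_j}=x_{j,k_j-1}+x_{j,k_j}+\sigma\big(T_j(u)-p_ju_j\big).$$
For the same reason, (Slope) gives
$$y_{j,k_j}-y_{j,k_j-1}\le p_j(1+u_j).$$

If $u\in S_k$, then $\theta$ lies between $y_{j,k_j-1}$ and $y_{j,k_j}$, and so
$$|y_{j,k_j-1}+y_{j,k_j}-2\theta|\le p_j(1+u_j).$$
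Put $c_j=\sigma(2\theta-x_{j,k_j-1}-x_{j,k_j})$, which does not depend on $u$. The last inequality reads
$$|T_j(u)-p_ju_j-c_j|\le p_j(1+u_j).$$
Since $0<u_j<1$, it follows that
$$c_j-p_j\le T_j(u)\le c_j+3p_j.$$
Thus $T(S_k)$ lies in a box of volume $4^n\prod_jp_j$. On $S_k$ we have $W=\prod_j\big(r_j(B_j(u))/p_j\big)$. Claim 2 therefore gives
$$\int_{S_k}W\,du\le4^n.\tag{3}$$

Given $\theta$ and $\sigma$, the output $k$ has probability $\operatorname{vol}S_k$. By Jensen's inequality and (3),
$$\mathbb E_u\ln\big(W\operatorname{vol}S_s\big)\le\ln\sum_k\operatorname{vol}(S_k)\int_{S_k}W\,du\le n\ln4.$$
Averaging over $\theta$ and $\sigma$, we obtain
$$H(s)\ge H(s\mid\theta,\sigma)=-\mathbb E\ln\operatorname{vol}S_s\ge\mathbb E\ln W-n\ln4.$$
Together with (2), this proves the claim. □

**Proof of Claim 4.** We use the following standard consequence of the ellipsoid method (Grötschel et al., 1988, chapter 4). Suppose that a convex body is given by a separation oracle, a ball inside it and a ball containing it. Suppose that a concave function on the body has a known bound on its absolute value and can be evaluated efficiently to any precision. Then a feasible point with value within $\alpha$ of the maximum can be found deterministically. The time is polynomial in the dimension, the bit lengths of the given balls and bound, and $\log(1/\alpha)$.

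All distances below are in the maximum norm on the free coordinates. Set
$$\alpha=\varepsilon/10,\qquad R=nK,\qquad\eta=\frac{\alpha}{R+2M+2}.$$

*The sampled program.* Its variables are $x$, $b$ and one witness for each of $A^1,\dots,A^m$. Its feasible set is bounded and convex, and subgradients of $\hat f$ provide a separation oracle. Let $v_0\in\mathcal D$ be the point with $x_{jk}=k/K$ and $b=M+1$. Extend $v_0$ by setting every free witness entry to $1/(5K)$. The ball of radius $1/(10K)$ around the resulting point is feasible: throughout it, $z\ge0$, consecutive entries of $x\pm z$ increase by at least $1/(2K)$, and $b\ge M$.

Write $J=\Phi-b$ and $\widetilde J=\widetilde\Phi-b$. The ellipsoid method finds a point $v\in\mathcal D$ and a rational number $\widetilde U$ with
$$\max_{\mathcal D}\widetilde J-\alpha\le\widetilde U\le\widetilde J(v).\tag{4}$$
For $v'\in\mathcal D$, write $v'_\eta=(1-\eta)v'+\eta v_0$. The algorithm returns $\widetilde U$ and $v_\eta$.

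*Uniform convergence.* Let $\mathcal D_\eta=\{v'_\eta:v'\in\mathcal D\}$. Both $J$ and $\widetilde J$ are concave and have range of length at most $R+2M+2$. Hence
$$J(v'_\eta)\ge J(v')-\alpha,\qquad\widetilde J(v'_\eta)\ge\widetilde J(v')-\alpha\qquad\forall v'\in\mathcal D.\tag{5}$$

Every point of $\mathcal D_\eta$ is the center of a ball of radius $\eta/(10K)$ contained in $\mathcal D$. A concave function from $\mathcal D$ to $[0,R]$ is therefore $(10KR/\eta)$-Lipschitz on $\mathcal D_\eta$. This applies to $\Phi$ and $\widetilde\Phi$.

Choose a net $\mathcal N\subseteq\mathcal D_\eta$ of mesh $\alpha\eta/(10KR)$. The dimension is at most $nK$ and the diameter is at most $2M+2$, so we can take
$$\ln|\mathcal N|=O\big(nK(L+\log(nK/\varepsilon))\big).$$
Let $m\ge R^2\ln(2|\mathcal N|/\delta)/(2\alpha^2)$, which is polynomial in the stated parameters. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\widetilde\Phi-\Phi|\le\alpha$ on $\mathcal N$. In that event,
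$$|\widetilde J-J|\le3\alpha\quad\text{on }\mathcal D_\eta.\tag{6}$$

*Accuracy.* Let $v^*$ maximize $J$. By (4), (5) and (6),
$$\widetilde U\ge\widetilde J(v^*_\eta)-\alpha\ge J(v^*_\eta)-4\alpha\ge U-5\alpha,$$
$$U\ge J(v_\eta)\ge\widetilde J(v_\eta)-3\alpha\ge\widetilde U-4\alpha.$$
Thus $|\widetilde U-U|\le5\alpha$ and $J(v_\eta)\ge U-9\alpha$, as required.

*New witnesses.* Fix any $A\ne[n]$. The zero array is a witness at $v$, and the witnesses at $v_0$ contain a known ball of radius $1/(10K)$. By joint convexity of the constraints, the witnesses at $v_\eta$ contain a known ball of radius $\eta/(10K)$. The ellipsoid method therefore finds a witness with value at least $\phi_A(v_\eta)-\alpha/n$ in deterministic polynomial time. □

**Proof of Corollary 3.** Partition $P$ into chains $C_1,\dots,C_w$ (Dilworth, 1950). Such a partition can be found by bipartite matching. Let $K=|P|+1$. For $s\in[K]^w$, let $X(s)$ consist of the lowest $\min\{s_j-1,|C_j|\}$ elements of each chain $C_j$. Then $X(s\vee t)=X(s)\cup X(t)$ and $X(s\wedge t)=X(s)\cap X(t)$.

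We extend $g$ by the usual device for ring families (see Schrijver, 2000). Let $\overline X$ be the smallest ideal containing $X$. Suppose $|g|\le M_0$, and let $\beta=2M_0+wK+5$. Define
$$f(s)=g\big(\overline{X(s)}\big)+\beta\big|\overline{X(s)}\big|-\beta|X(s)|+\beta\sum_j\max\{0,\,s_j-1-|C_j|\}.$$

The function $I\mapsto g(I)+\beta|I|$ is submodular and nondecreasing on ideals. Also, $\overline{X\cup Y}=\overline X\cup\overline Y$ and $\overline{X\cap Y}\subseteq\overline X\cap\overline Y$. The sum of the first two terms of $f$ is therefore submodular. The other terms are sums of functions of single coordinates, so $f$ is submodular.

Each ideal $I$ corresponds to the vector with $s_j=|I\cap C_j|+1$, at which $f(s)=g(I)$. Every other vector has $f(s)\ge\beta-M_0$. The total weight of these other vectors is at most
$$K^we^{M_0-\beta}\le e^{-5}e^{-M_0}\le e^{-5}\sum_Ie^{-g(I)}.$$
The partition function of $f$ is thus within a factor $e^{0.007}$ of the required sum. Theorem 1, with $n=w$ and $\varepsilon=0.03$, gives a total logarithmic error of at most $(1+\frac12\ln2)w+0.037\le w\ln4$. □

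**Verification of Table 1.** Without constraints, $\min f=0$ and $\ln Z=n\ln K$.

For $n/2$ disjoint pairs with equal scores, $\ln Z=\frac n2\ln K$. A product distribution that satisfies the constraints is a point mass, so mean field returns $0$. Uniform marginals have $\hat f=0$, so the marginal bound returns $n\ln K$.

For $n/3$ disjoint triangles with equal scores, $\ln Z=\frac n3\ln K$. In a feasible solution, the three agents of a triangle have the same marginal $q$, and each pair has mutual information $H(q)$. The Bethe entropy of the triangle is $3H(q)-3H(q)=0$.

For the last instance, let $n$ be even and $K=(n-1)t$. Partition the edges of the complete graph on the agents into perfect matchings $N_1,\dots,N_{n-1}$. Split the labels into $n-1$ consecutive blocks of size $t$. Require that all scores lie in the same block. If this is block $a$, require also that agents matched in $N_a$ have equal scores. These constraints have the stated form: $\psi$ is either the block index, or the label clamped to block $a$. The partition function is $Z=(n-1)t^{n/2}$.

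Any convex combination $\rho$ of forests has total weight at most $n-1$, so some matching $N_a$ has weight at most $1$. Take the marginals of the uniform distribution on the solutions in block $a$. Each agent has entropy $\ln t$. A pair has mutual information $\ln t$ if it belongs to $N_a$, and $0$ otherwise. The tree-reweighted bound is therefore at least $(n-1)\ln t$, which exceeds $\ln Z$ by $(\frac n2-1)\ln t-\ln(n-1)$. □
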